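# Privacy Noise Drives RMSprop Uphill: The Long-Run Behavior of Stable Adaptive Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Adaptive Gradient Descent (SAGD) is RMSprop run on full-batch gradients with added Laplace noise. Its analysis stops it after about $n^{2/3}$ iterations, when the privacy budget of the $n$ samples is spent. We ask whether it could safely run longer if data were unlimited, and show that it cannot. For every constant step size and noise level, there is a two-dimensional logistic regression loss, with a unique minimizer and an arbitrarily small smoothness constant, on which the loss of SAGD grows linearly in time almost surely. Removing either the noise or the adaptivity removes the divergence. The cause is a steady drift along flat directions, whose velocity we compute to leading order. At the largest step size allowed by the original analysis, we prove matching upper and lower bounds on the resulting excess risk in fixed dimension. In an over-parameterized example, the drift makes SAGD misclassify almost every test point.

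## 1 Introduction

We study the problem

$$\min_{\mathbf w\in\mathbb R^d} f(\mathbf w)=\mathbb E_{z\sim\mathcal P}[\ell(\mathbf w,z)], \tag{1}$$

given $n$ samples from $\mathcal P$. Adaptive gradient methods can generalize worse on (1) than SGD does [18]. SAGD [1] addresses this by adding Laplace noise of scale $\sigma$ to the empirical gradient before each RMSprop step [17]. The noise makes the run differentially private, so the reused sample keeps giving accurate gradients for about $n^2\sigma^4$ iterations. With $\sigma=n^{-1/3}$, the method is stopped after about $n^{2/3}$ steps.

In [1] this cap is a statistical limitation, and a second privacy mechanism is introduced to relax it. There is good reason to expect that nothing else limits the run. On a smooth convex loss, noisy gradient descent stays at its noise floor forever, and noiseless RMSprop with a small step converges. The noise in SAGD is also symmetric, whereas the classical counterexamples for adaptive methods use skewed noise. We therefore ask:

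*If the gradients were exact, so that privacy played no role, could SAGD be run forever?*

The answer is no. Our contributions are as follows.

- **A drift law.** Along flat directions of the loss, SAGD moves with a velocity proportional to the projection of $(\partial_j^3f)_{j\le d}$ on those directions (Theorem 1). The coefficient is bounded below by an absolute constant for all hyperparameters (Lemma 1).
- **Divergence.** For all hyperparameters, this drift carries SAGD to infinite loss on a smooth, strictly convex, coercive function, from every starting point (Theorem 2).
- **The safe horizon.** At the step size of [1] and in fixed dimension, the worst-case excess risk over $T$ steps from a minimizer is $\Theta(\sigma^2+\sigma^4T)$ (Theorem 3 and Corollary 1). For $\sigma=n^{-1/3}$, the second term takes over at $T\asymp n^{2/3}$.
- **Generalization.** In an over-parameterized logistic model, the drift drives the weight of the only informative feature to $-\infty$ (Corollary 2).

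Section 2 covers related work and notation. Section 3 states the main results, Section 4 works out the example, and Section 5 concludes. The proofs for Section 3 are in the appendices.

## 2 Preliminaries

### 2.1 Related Work

**Convergence and Divergence of Adaptive Methods:** Reddi et al. [13] gave convex problems with skewed gradient noise on which Adam and RMSprop fail. The convex counterexamples for sign descent in [8] use skewed noise, a kink, or data sampling. The known remedies include large batches [19], a large second-moment parameter [15], and symmetric noise [3]. Dereich et al. [6] showed that on a class of quadratics, Adam with vanishing steps finds the minimizer exactly when the data are symmetric. SAGD can have all three remedies at once, and with a constant step its loss still diverges. To our knowledge, this is the first divergence result under i.i.d. symmetric noise at step sizes where the noiseless method converges.

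**Noise and Implicit Bias:** Tang et al. [16] observed that privacy noise dominates the second-moment estimate, so that private Adam resembles private SGD. Diffusion models of noisy adaptive methods appear in [11, 5], and backward error analysis in [4]. The closest results concern motion along a manifold of minimizers, for SGD [10] and for Adam with its second-moment parameter tending to one [9, 20]. They follow $O(\eta^{-2})$ iterations of step size $\eta$. Our drift is of order $\eta^3$ per step, so it vanishes on that time scale, and we control it over an infinite horizon.

**Techniques:** Poisson equations are standard tools in stochastic approximation and for long-time averages [2, 12]. Third derivatives also govern the bounded bias of constant-step SGD on strongly convex losses [7]. The conversion of symmetric noise into directed motion is known in physics as a ratchet effect [14]. Our main new tool is a correlation inequality for the RMSprop accumulator under Laplace noise (Lemma 4).

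### 2.2 Notations

Powers, roots and quotients of vectors are coordinatewise, $v^j$ is the $j$-th coordinate of $\mathbf v$, and $\|\cdot\|$ is the Euclidean norm. We write $\nabla^{[3]}f=(\partial_j^3f)_{j\le d}$ and $f^\star=\min f$. The law $\mathrm{Lap}(\sigma)$ has density $e^{-|b|/\sigma}/(2\sigma)$.

The hyperparameters are $\eta>0$, $\sigma>0$, $\nu\ge0$ and $\beta\in(0,1)$, which is called $\beta_2$ in [1]. We put

$$\gamma=\frac{\eta}{\sigma+\nu},\qquad \theta=\frac{\sigma}{\sigma+\nu}\in(0,1].$$

Here $\gamma$ is the effective step size, and $\theta$ measures how strongly the noise affects the normalization.

**Definition 1.** *A convex $C^\infty$ function $f$ is a* valley *if:*

- *its derivatives of each order $k\ge1$ are bounded;*
- *$f(\mathbf w)=f(\Pi\mathbf w)$ for the orthogonal projection $\Pi$ onto a subspace $\mathcal H$;*
- *it has a minimizer $\mathbf w^\star\in\mathcal H$ at which its Hessian is positive definite on $\mathcal H$.*

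We write $\Pi^\perp=I-\Pi$.

## 3 Long-Run Behavior of Stable Adaptive Gradient Descent

Algorithm 1 is SAGD with the Laplace mechanism and a constant step, as in Theorem 2 of [1]. In this section $f$ is the function whose exact gradient the algorithm receives. It is the population loss when data are unlimited or $\mathcal P$ is a point mass.

> **Algorithm 1** SAGD with Laplace noise
>
> 1. **Input:** $f$ and $\mathbf w_0$. Set $\mathbf v_0=0$.
> 2. **for** $t=0,1,\dots$ **do**
> 3. $\quad\tilde{\mathbf g}_t=\nabla f(\mathbf w_t)+\mathbf b_t$, with $b_t^j$ i.i.d. $\mathrm{Lap}(\sigma)$.
> 4. $\quad\mathbf v_{t+1}=\beta\mathbf v_t+(1-\beta)\tilde{\mathbf g}_t^2$.
> 5. $\quad\mathbf w_{t+1}=\mathbf w_t-\eta\,\tilde{\mathbf g}_t/(\nu+\sqrt{\mathbf v_{t+1}})$.

### 3.1 The Drift along Flat Directions

We begin with the intuition. Across a valley, the iterate settles into an approximate Gibbs law. The gradient has mean zero under this law, but it is skewed if the walls are asymmetric. Gradient descent responds only to the mean. RMSprop also responds to the cube of each coordinate, and the vector of cubes need not lie in $\mathcal H$. The memory in $\mathbf v_t$ adds further terms of the same order. We now define the coefficient that collects all of them.

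Measure one coordinate of the noisy gradient in units of $\sigma$ and call it $x$. For $v>0$, let

$$v^+=\beta v+(1-\beta)x^2,\qquad u(x,v)=\frac{x}{1-\theta+\theta\sqrt{v^+}},\qquad \chi=\frac{x-u}{\theta}=u\,(\sqrt{v^+}-1).$$

For $x\sim\mathrm{Lap}(1)$, set $PB(v)=\mathbb EB(v^+)$ and $\chi_1(v)=\mathbb E\,\partial_x\chi$. The stationary law $\pi$ of $P$ is that of $\sum_{k\ge0}(1-\beta)\beta^kx_k^2$ with $x_k$ i.i.d. $\mathrm{Lap}(1)$. Let $\bar{\mathbb E}$ average over independent $x\sim\mathrm{Lap}(1)$ and $v\sim\pi$. Define

$$A=\sum_{k\ge0}(P^k\chi_1-\pi\chi_1),\qquad A^+=A(v^+),\qquad h=\bar{\mathbb E}\,\partial_xu,\qquad \tau=\frac{\bar{\mathbb E}u^2}{2h},$$

$$\kappa=\tfrac{\tau^2}{3}\,\bar{\mathbb E}\,\partial_x^3\chi+\tau^2\,\bar{\mathbb E}\,\partial_x^2A^+ +\bar{\mathbb E}\big[\tfrac12u^2A^+-\tau\,\partial_x(uA^+)\big]. \tag{2}$$

The number $\kappa$ depends only on $\beta$ and $\theta$. Its sign is not apparent from (2), and the Laplace law is what lets us determine it.

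**Lemma 1.** *There is an absolute constant $\kappa_0>0$ such that $\kappa,h,\tau\ge\kappa_0$ for all $\beta\in(0,1)$ and $\theta\in(0,1]$.*

**Theorem 1.** *Fix a valley $f$ and $\sigma,\nu,\beta$. There are $\eta_0,C>0$ such that for every $\eta\le\eta_0$ and every $\mathbf w_0$, almost surely,*

$$\limsup_{t\to\infty}\Big\|\frac{\mathbf w_t}{t}-\kappa\,\frac{\eta^3\sigma^3}{(\sigma+\nu)^4}\,\Pi^\perp\nabla^{[3]}f(\mathbf w^\star)\Big\|\le C\eta^{7/2}.$$

*Moreover, $\limsup_t\mathbb E\|\Pi\mathbf w_t-\mathbf w^\star\|^2\le C\eta$.*

Under noisy gradient descent, $\Pi^\perp\mathbf w_t$ is a centered random walk and has velocity zero. The drift of SAGD is not a search for flatter minima, because all minimizers of a valley have the same Hessian. By Lemma 1, its coefficient does not vanish as $\beta\to1$, although $\eta_0$ may shrink.

### 3.2 Divergence on Convex Losses

The drift persists when the valley floor is tilted slightly against it.

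**Theorem 2.** *Fix any $\eta,\sigma,\nu,\beta$ and any $L,G_1>0$, and let $\zeta=\min\{1,L\gamma,G_1^2/\sigma^2\}$. There is a strictly convex, coercive, $L$-smooth $f:\mathbb R^2\to\mathbb R$ with $\|\nabla f\|_1\le G_1$ such that, from every $\mathbf w_0$,*

$$\liminf_{t\to\infty}\frac{f(\mathbf w_t)-f^\star}{t}\ge c\,\gamma\sigma^2\theta^2\zeta^3\qquad\text{almost surely.}$$

*If $\mathbf w_0$ is the minimizer, then for all $t\ge0$,*

$$\mathbb Ef(\mathbf w_t)-f^\star\ge\gamma\sigma^2\,(c\,\theta^2\zeta^3\,t-C).$$

*The constants $c,C>0$ depend only on $\beta$. The function $f$ is a positive multiple of the logistic loss of five labeled points.*

Since $L$ is arbitrary, no smoothness-based restriction on a constant step prevents the divergence. This includes the condition $\eta\le\nu/(2L)$ of [1]. The theorem does not contradict the gradient-norm bounds of [1], because the iterate climbs a gentle slope.

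### 3.3 The Safe Horizon

The next bound needs no assumption of bounded gradients or bounded iterates.

**Theorem 3.** *Let $f$ be convex and $L$-smooth with a minimizer $\mathbf w^\star$. Let $\sigma\ge0$, $\nu>0$ and $\eta\le\nu/(2L)$. Put $\gamma_0=\eta/\nu$, $D_0=\|\mathbf w_0-\mathbf w^\star\|$ and $\Delta=f(\mathbf w_0)-f^\star$. For an absolute constant $C$,*

$$\frac1T\sum_{t<T}\mathbb Ef(\mathbf w_t)-f^\star\le C\Big(\frac{D_0^2+\Delta^2/\nu^2}{\gamma_0T}+d\gamma_0\sigma^2+\frac{d^2\gamma_0\sigma^4}{\nu^2}\,T\Big).$$

With $\sigma=0$, this gives the rate $O(1/T)$. Noisy gradient descent with step $\gamma_0$ satisfies the classical bound $D_0^2/(2\gamma_0T)+d\gamma_0\sigma^2$. So the term that grows with $T$ requires both noise and adaptivity.

Let $\mathcal E_T$ be the supremum of the left side in Theorem 3 over convex $L$-smooth $f$ with $\|\nabla f\|_1\le G_1$, when $\mathbf w_0$ is a minimizer.

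**Corollary 1.** *Let $\eta=\nu/(2L)$, $0<\sigma\le\min\{\nu,G_1\}$ and $d,T\ge2$. Up to factors depending only on $d$ and $\beta$,*

$$\mathcal E_T\asymp\frac{\sigma^2}{L}\Big(1+\frac{\sigma^2T}{\nu^2}\Big).$$

In the worst case, SAGD therefore stays at its noise floor for $\Theta(\nu^2/\sigma^2)$ iterations. For $\sigma=n^{-1/3}$ and fixed $\nu,L$, we get $\mathcal E_T\asymp n^{-2/3}+Tn^{-4/3}$. Up to a logarithm, the stopping time that [1] derives from privacy is also the longest one that preserves this floor with exact gradients.

## 4 An Over-Parameterized Example

Now run SAGD on an empirical logistic loss with label smoothing $\alpha\in(0,\frac12)$:

$$\hat f(\mathbf w)=\frac1n\sum_{i=1}^n\ell_\alpha(y_i\,\mathbf a_i\cdot\mathbf w),\qquad \ell_\alpha(m)=\log(1+e^m)-(1-\alpha)m,\qquad y_i\in\{\pm1\}.$$

If the $\mathbf a_i$ are linearly independent, $\hat f$ is a valley with $\mathcal H=\mathrm{span}\{\mathbf a_i\}$. At its minimizer, every margin equals $m^\star=\log\frac{1-\alpha}{\alpha}$, and $\ell_\alpha'''(m^\star)=-\alpha(1-\alpha)(1-2\alpha)<0$. The leading velocity in Theorem 1 is thus a positive multiple of

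$$-\Pi^\perp\sum_iy_i\mathbf a_i^3. \tag{3}$$

Following the idea of [18], give each example one informative feature and one identifying feature. Let $y$ be a uniform sign, let $k$ be independent and uniform on $\{1,\dots,N\}$, and set $\mathbf a=y\mathbf e_0+\frac12\mathbf e_k\in\mathbb R^{N+1}$. The training indices $k_i$ are distinct with probability at least $1-n^2/N$.

**Corollary 2.** *Fix $\sigma,\nu,\beta$ and a training set with distinct indices. For all sufficiently small $\eta$, almost surely, SAGD eventually misclassifies every example whose index is not in the training set. Its test error is then at least $1-n/N$.*

**Proof** We have $y_i\mathbf a_i^3=\frac14y_i\mathbf a_i+\frac34\mathbf e_0$, so (3) equals $-\frac{3n}4\Pi^\perp\mathbf e_0$. This vector is nonzero because the indices are distinct. For an unseen index, $\mathbf e_k\perp\mathcal H$, so $y\mathbf a\cdot\Pi^\perp\mathbf e_0=\|\Pi^\perp\mathbf e_0\|^2>0$. For small $\eta$, Theorem 1 and Lemma 1 give $y\mathbf a\cdot\mathbf w_t\to-\infty$ for each of these finitely many examples. ☐

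Meanwhile, the training margins stay within $O(\sqrt\eta)$ of $m^\star$ in root mean square.

Without noise, RMSprop started at zero with $\eta\le\nu$ classifies all of these test examples correctly at every $t\ge1$. Indeed, the training margins remain equal, and each step closes at most $5/16$ of their gap to $m^\star$. Hence the weight on $\mathbf e_0$ only increases, while unseen coordinates stay at zero.

## 5 Conclusion

Coordinatewise normalization turns the symmetric noise of SAGD into directed motion. This makes the method diverge on convex losses and imposes a stopping time that has nothing to do with data reuse.

The results are theoretical and concern constant steps, Laplace noise and no momentum. At small steps the drift is slow: it overtakes diffusion after about $\eta^{-4}$ iterations. Our upper and lower bounds match for steps of order $\nu/L$ in fixed dimension. Smaller steps, the sharp dependence on $d$, Gaussian noise and momentum remain open.

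## A ANALYSIS OF THE DRIFT COEFFICIENT

### A.1 The Poisson Equation

For $\mathbf s\in\mathbb R^d$ and $\mathbf v\in(0,\infty)^d$, put
$$\mathcal Q=1+\|\Pi\mathbf s\|+\sum_j(v^j+1/v^j).$$
Call a smooth function of $(\mathbf s,\mathbf v)$ *tame* if it and each of its partial derivatives are bounded by some $C\mathcal Q^k$. These bounds must be uniform in $\theta$ and in the parameters $\delta,K$ of Appendix B. They may depend on $\beta$. For functions, $O(\epsilon)$ means bounded by $C\epsilon\mathcal Q^k$.

The denominator of $u$ is at least $\min\{1,\sqrt{v^+}\}$, and $v^+\ge\max\{\beta v,(1-\beta)x^2\}$. Hence $|u|\le C(1+|x|)$, and all derivatives of $u$ and $\chi$ are bounded by polynomials in $|x|,v,1/v$, uniformly in $\theta$.

If each of $x_1,\dots,x_m$ has conditional density at most $1/2$ given its predecessors, then

$$\mathbb P\Big\{\sum_{i\le m}(1-\beta)\beta^{m-i}x_i^2\le\epsilon\Big\}\le C_m\epsilon^{m/2}, \tag{4}$$

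because the event forces every $|x_i|\le C_m\sqrt\epsilon$. In particular, $\pi$ has finite moments of all positive and negative orders. We extend $P$ and $\pi$ to vectors by taking independent coordinates.

**Lemma 2.** *If $B(\mathbf v)$ is tame, so is $\hat B=\sum_{k\ge0}(P^kB-\pi B)$. It satisfies $\hat B-P\hat B=B-\pi B$ and $\pi\hat B=0$.*

**Proof** We have $P^kB(\mathbf v)=\mathbb EB\big(\beta^k\mathbf v+\sum_{i<k}(1-\beta)\beta^i\mathbf x_i^2\big)$, so each differentiation gives a factor $\beta^k$. Negative powers of the argument are controlled by $\beta^k\mathbf v$ for bounded $k$, and by (4) for large $k$. Thus every derivative of positive order is $O(\beta^k)$, uniformly in $k$.

By the mean value theorem, the same bound holds for
$$P^kB(\mathbf v)-\pi B=\int\big(P^kB(\mathbf v)-P^kB(\mathbf v')\big)\,\pi(d\mathbf v').$$
Summing over $k$ gives the claims. ☐

So $A=\hat\chi_1$ is tame, and the expectations in (2) are finite.

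### A.2 A Correlation Inequality

**Lemma 3.** *Let $\lambda,\xi>0$. For $i\in\{1,2\}$, let $p_i(y)\propto y^{i-1}e^{-\xi y-\lambda y^2}$ be a density on $(0,\infty)$ with mean $M_i$. Put*

$$\Lambda(y)=\xi+2\lambda(y+M_2),\qquad \omega_\xi(y)=1-\xi/\Lambda(y).$$

*Let $\phi$ be bounded and $C^1$, nonincreasing if $i=1$ and nondecreasing if $i=2$. For $Y\sim p_i$,*

$$2\lambda\,\mathrm{Cov}(\phi(Y),Y^2)\ge\mathbb E[Y\phi'(Y)\,\omega_\xi(Y)].$$

*The function $\omega_\xi(y)$ is positive, increasing in $y$, and decreasing in $\xi$.*

**Proof** The last sentence holds because $M_2$ decreases in $\xi$.

Let $\Sigma_i(y)=\int_0^y(M_i-t)p_i(t)\,dt$. Since $(yp_i)'=(i-\xi y-2\lambda y^2)p_i$, integration by parts gives

$$\mathrm{Cov}(\phi,Y)=\int\phi'\Sigma_i,\qquad \mathrm{Cov}(\phi,\xi Y+2\lambda Y^2)=\int\phi'\,yp_i.$$

The difference between the two sides of the claimed inequality is therefore $\xi\int\phi'd_i$, where $d_i=yp_i/\Lambda-\Sigma_i$. It suffices to show $d_1\le0\le d_2$.

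Both functions vanish at $0$ and $\infty$. Writing $\Lambda_0=\Lambda(0)$ and using $2\lambda y=\Lambda-\Lambda_0$, we find

$$\frac{d_i'}{p_i}=M_2-M_i+\frac{i-1-\Lambda_0M_2}{\Lambda}+\frac{\Lambda_0}{\Lambda^2}.$$

For $i=2$, this is $1/\Lambda$ times a decreasing function of $y$. So $d_2$ rises and then falls, and $d_2\ge0$.

For $i=1$, integrating $(yp_1)'$ and using $\int y^2p_1=M_1M_2$ gives $M_1=1/\Lambda_0$. The right side then factors as
$$(1-\Lambda_0/\Lambda)\,(M_2-1/\Lambda_0-1/\Lambda),$$
a positive function times an increasing one. So $d_1$ falls and then rises, and $d_1\le0$. ☐

For $x\sim\mathrm{Lap}(1)$, integration by parts gives

$$\mathbb E\phi'(x)=\mathbb E[\mathrm{sign}(x)\phi(x)],\qquad \mathbb E\phi''(x)=\mathbb E\phi(x)-\phi(0). \tag{5}$$

Let $X_0,X_1,\dots$ be i.i.d. standard exponentials, and put

$$Y_k=\sqrt{(1-\beta)\beta^k}\,X_k,\qquad R^2=\sum_{k\ge0}Y_k^2,\qquad \rho(v)=1-\theta+\theta\sqrt v,\qquad U=\frac{X_0}{\rho(R^2)}.$$

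Under $\bar{\mathbb E}$, the triple $(|x|,v^+,|u|)$ has the law of $(X_0,R^2,U)$. By (5), $h=\mathbb EU$ and $2\tau=\mathbb EU^2/\mathbb EU$.

With $\nu'=\nu/\sigma$, the identity $\int_0^\infty\frac{y^2\,dy}{(y^2+\nu'^2)(y^2+v)}\propto\frac1{\nu'+\sqrt v}$ yields

$$\frac1{\rho(v)}=\int_0^\infty\psi(t)e^{-tv}dt,\qquad \psi(t)\propto\int_0^\infty\frac{y^2e^{-ty^2}}{y^2+\nu'^2}\,dy. \tag{6}$$

The kernel $\psi$ is positive and decreasing.

**Lemma 4.** *For every $\lambda>0$, $\ \mathbb E[(U^2-2\tau U)e^{-\lambda R^2}]\le0$.*

**Proof** Let $J(\lambda)=\mathbb E[X_0e^{-\lambda R^2}]$ and $q(\lambda)=\mathbb E[UX_0e^{-\lambda R^2}]/J(\lambda)$.

*Step 1: $q$ is nonincreasing.* By dominated convergence, we may truncate $R^2$ to finitely many terms. Up to a constant factor, $q(\lambda)$ is the mean of $\phi=Y_0/(\nu'+R)$ under a tilted law. Under this law the $Y_k$ are independent, $Y_0$ has density $p_2$, and each $Y_k$ with $k\ge1$ has density $p_1$. Their rates are $\xi_k=((1-\beta)\beta^k)^{-1/2}\ge\xi_0$.

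The derivative of this mean in $\lambda$ is $-\sum_k\mathrm{Cov}(\phi,Y_k^2)$. We have

$$Y_k\partial_k\phi=-\frac{Y_0Y_k^2}{R(\nu'+R)^2}\quad(k\ge1),\qquad Y_0\partial_0\phi\ge-\sum_{k\ge1}Y_k\partial_k\phi.$$

Apply Lemma 3 in each variable with the others fixed. Using $\omega_{\xi_k}\le\omega:=\omega_{\xi_0}$, we obtain

$$2\lambda\sum_k\mathrm{Cov}(\phi,Y_k^2)\ge\sum_k\mathbb E[Y_k\partial_k\phi\;\omega(Y_k)]\ge\sum_{k\ge1}\mathbb E\Big[\frac{Y_0Y_k^2}{R(\nu'+R)^2}\big(\omega(Y_0)-\omega(Y_k)\big)\Big].$$

The density of $Y_0$ carries an extra factor $y_0$. So in the $k$-th term, the weight times the joint density is a symmetric function of $(y_0,y_k)$ times $e^{-\xi_0y_0-\xi_ky_k}$. After symmetrizing, the integrand has the sign of

$$\big(\omega(y_0)-\omega(y_k)\big)\big(e^{-\xi_0y_0-\xi_ky_k}-e^{-\xi_0y_k-\xi_ky_0}\big).$$

This is nonnegative because $\omega$ increases and $\xi_k\ge\xi_0$.

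*Step 2.* Return to the untilted law. By (6),

$$\frac{\mathbb E[U^2e^{-\lambda R^2}]}{\mathbb E[Ue^{-\lambda R^2}]}=\int_0^\infty q(t)n_\lambda(t)\,dt,\qquad n_\lambda(t)=\frac{\mathbf 1\{t>\lambda\}\,\psi(t-\lambda)J(t)}{\mathbb E[Ue^{-\lambda R^2}]},$$

and $n_\lambda$ is a probability density. On $t<\lambda$ we have $n_\lambda=0\le n_0$. On $t>\lambda$ we have $n_\lambda\ge n_0$, since the numerator is larger and the denominator is smaller. Hence

$$\int q\,(n_\lambda-n_0)=\int\big(q(t)-q(\lambda)\big)(n_\lambda-n_0)\,dt\le0.$$

Since $\int q\,n_0=2\tau$, the lemma follows. ☐

### A.3 Proof of Lemma 1

Write $\rho=\rho(R^2)$ and
$$m_1(v)=\mathbb E\,\partial_xu=\mathbb E\big[X_0/\rho(\beta v+Y_0^2)\big].$$
Then $A=\theta^{-1}\sum_k(h-P^km_1)$. We bound the three terms of (2) in turn.

*First term.* We have $\partial_xu=1/\rho(v^+)-\theta(1-\beta)x^2/(\sqrt{v^+}\rho(v^+)^2)$, and $\partial_xu(0,v)\ge1/\rho(v^+)$. By (5),

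$$\bar{\mathbb E}\,\partial_x^3\chi=\theta^{-1}\,\bar{\mathbb E}[\partial_xu(0,v)-\partial_xu(x,v)]\ge\mathbb E\frac{Y_0^2}{R\rho^2}.$$

*Second term.* By (5), $\bar{\mathbb E}\,\partial_x^2A^+=\bar{\mathbb E}[A(v^+)-A(\beta v)]$. In $P^{k-1}m_1$, replacing $v^+$ by $\beta v$ deletes $Y_k^2$ from the accumulator. By convexity of $v\mapsto1/\rho(v)$,

$$\bar{\mathbb E}\,\partial_x^2A^+=\frac1\theta\sum_{k\ge1}\mathbb E\Big[\frac{X_0}{\rho(R^2-Y_k^2)}-\frac{X_0}{\rho(R^2)}\Big]\ge\mathbb E\frac{X_0(R^2-Y_0^2)}{2R\rho^2}.$$

*Third term.* By (5), it equals $\frac12\mathbb E[(U^2-2\tau U)A(R^2)]$. By (6), each $P^km_1$ is a positive mixture of the functions $e^{-\lambda v}$. Since $\mathbb E[U^2-2\tau U]=0$, Lemma 4 shows that this term is nonnegative.

Together, these bounds give

$$\kappa\ge\frac{\tau^2}3\,\mathbb E\big[\mathbf 1\{X_0\ge1\}\,R/\rho^2\big].$$

Write $R^2=(1-\beta)X_0^2+\beta V$, where $V\sim\pi$ is independent of $X_0$. We have $\mathbb EV=2$ and $\mathbb EV^2\le24$. The Paley–Zygmund and Markov inequalities give $\mathbb P\{1\le V\le96\}\ge1/48$. If also $1\le X_0\le2$, then $1\le R\le10$ and $\rho\le10$.

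So the last expectation and $h=\mathbb EU$ are bounded below by absolute constants. Finally, $2\tau=\mathbb EU^2/\mathbb EU\ge h$. ☐

Note also that $h,\tau\le C(\beta)$, since $|u|\le C(1+|x|)$.

## B DRIFT AND DIVERGENCE ANALYSIS

Theorems 1 and 2 follow from one expansion. Let $F$ be a valley with minimizer $0$ and $F(0)=0$. For $1\le K\le1/\delta$, let

$$\Psi=\Psi_0+\Psi_1,\qquad \Psi_0(\mathbf s)=K^2F(\mathbf s/K),$$

where the derivatives of $\Psi_1$ of each order $k\ge1$ are bounded by $C_k\delta^2$. Write $\mathbf p=\nabla\Psi$, with coordinates $p_j$. It is tame, and $\delta\|\mathbf p\|\le C$.

Suppose that

$$f(\mathbf w)=f^\star+\gamma\sigma^2\Psi(\mathbf s),\qquad \mathbf w=\mathbf w^\star+(\gamma\sigma/\delta)\,\mathbf s. \tag{7}$$

After dividing $\mathbf b_t$ by $\sigma$ and $\mathbf v_t$ by $\sigma^2$, Algorithm 1 becomes

$$\mathbf x_t=\delta\mathbf p(\mathbf s_t)+\mathbf b_t,\qquad \mathbf s_{t+1}=\mathbf s_t-\delta\,u(\mathbf x_t,\mathbf v_t),\qquad \mathbf v_{t+1}=\beta\mathbf v_t+(1-\beta)\mathbf x_t^2. \tag{8}$$

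Let $\mathcal LH$ be the expected one-step increment of $H(\mathbf s,\mathbf v)$ under (8). In B.1 and B.2, constants depend on $F$, $\beta$ and the $C_k$, but not on $\theta,\delta,K$.

### B.1 Time Averages

We use $\langle H\rangle$ for either of two averages over $t_0\le t<t_0+T$:

- **(E)** the average of $\mathbb EH(\mathbf s_t,\mathbf v_t)$, where $\mathbf s_0=0$ and $T\ge\delta^{-4}$;
- **(P)** the average of $H(\mathbf s_t,\mathbf v_t)$, where $\mathbf s_0$ is arbitrary and claims hold almost surely for all large $T$.

Only finitely many functions $H$ and exponents $k$ will be used. The constant $t_0$ is chosen large enough for all of them.

**Lemma 5.** *There is a constant $K_0$ such that for $K_0\le K\le1/\delta$, both averages satisfy*

$$\langle\mathcal Q^k\rangle\le C,\qquad |\langle\mathcal LH\rangle|\le C\delta^4\quad\text{for tame }H.$$

*Also, $\limsup_t\mathbb E\|\Pi\mathbf s_t\|^2\le C$ from every start.*

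**Proof** Let $r=\|\Pi\mathbf s\|$. Definition 1 gives $\Psi_0\asymp r\min\{r,K\}$ and $\|\nabla\Psi_0\|\asymp\min\{r,K\}$. Put $\mathcal R=\sqrt{1+\Psi_0}+\Psi_0/K$. Then

$$\mathcal R\asymp1+r,\qquad \nabla^2\mathcal R\preceq CI,\qquad \nabla\mathcal R=\varphi\nabla\Psi_0\quad\text{with}\quad\varphi\asymp1/\min\{1+r,K\}.$$

In particular, $\nabla\mathcal R$ is bounded.

The function $u$ is odd and nondecreasing in $x$. For bounded $g$,

$$\partial_g\mathbb Eu(g+b,v)=\tfrac12\mathbb E[u(g+|b|,v)-u(g-|b|,v)]\in\big[c/\sqrt{1+v},\,C\big].$$

The lower bound follows by restricting to $|b|\ge|g|+1$. So the conditional mean of the $j$-th coordinate of $u$ is $\mu_j\delta p_j$, with $\mu_j$ in this interval. Therefore

$$\mathcal L\mathcal R\le\delta^2\Big(C-c\,\frac{\min\{r,K\}}{\sqrt{1+\|\mathbf v\|_1}}\Big).$$

By Jensen's inequality, $\mathcal L\log(1+\|\mathbf v\|_1)$ is at most $C$ everywhere. It is at most $\frac12\log\beta<0$ when $\|\mathbf v\|_1$ exceeds a constant $C'$. Put

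$$W=\mathcal R+C''\delta^2\log(1+\|\mathbf v\|_1).$$

Choose $C''$ large and then $K_0$ large. Then $\mathcal LW\le-\delta^2$ outside the set $\{\|\mathbf v\|_1\le C',\ r\le K_0\}$. On that set, $W\le C$ and $\mathcal LW\le C\delta^2$.

The increments of $W$ are at most $C\delta(1+\|\mathbf b_t\|)$ in absolute value. Hence, for every sufficiently small constant $\lambda>0$,

$$\mathcal Le^{\lambda W}\le-\tfrac12\lambda\delta^2e^{\lambda W}+C\delta^2. \tag{9}$$

Iterating gives $\mathbb Ee^{\lambda W_t}\le(1-\lambda\delta^2/2)^te^{\lambda W_0}+C$, which bounds all moments of $r$.

Positive moments of $\mathbf v_t$ follow from
$$(v^j_{t+1})^k\le\beta(v^j_t)^k+(1-\beta)(C+|b^j_t|)^{2k}.$$
By (4), the conditional mean of $(v^j_{t+m})^{-2k}$ given time $t$ is bounded when $m>4k$. This proves the first claim for (E). The second claim follows because the sum telescopes to $O(1/T)$.

For (P), recall that averages of $L^2$-bounded martingale differences tend to zero almost surely. Take $\lambda$ small enough that (9) also holds for $2\lambda$. Summing (9) along the path then bounds the limiting averages of $e^{\lambda W_t}$ by $C$.

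Positive powers of $v^j_t$ are handled by the recursion above and the strong law. Negative powers are handled by the martingale law along each residue class modulo $m$. Finally, $H(\mathbf s_t,\mathbf v_t)$ is bounded in $L^2$ for $t\ge t_0$, so $\langle\mathcal LH\rangle\to0$ almost surely. ☐

### B.2 The Mean Step

Let $\bar{\mathbf u}(\mathbf s,\mathbf v)=\mathbb E\,u(\mathbf b+\delta\mathbf p(\mathbf s),\mathbf v)$.

**Lemma 6.** *For $K_0\le K\le1/\delta$ and both averages,*

$$\langle\bar{\mathbf u}\rangle=h\delta\langle\mathbf p\rangle-\theta\delta^3\Big(\frac{\kappa}{K}\nabla^{[3]}F(0)+O(K^{-2})\Big).$$

**Proof** *Step 1: expansion of $\mathcal L$.* For tame $H$ and a fixed state, put

$$\Gamma(\epsilon)=\mathbb EH\big(\mathbf s-\epsilon u(\mathbf b+\epsilon\mathbf p,\mathbf v),\ \beta\mathbf v+(1-\beta)(\mathbf b+\epsilon\mathbf p)^2\big).$$

Replacing $\mathbf b$ by $-\mathbf b$ shows that $\Gamma$ is even. Its fourth derivative is $O(1)$ for $|\epsilon|\le\delta$. With $\mathcal L_2H=\Gamma''(0)/2$,

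$$\mathcal LH=(P-I)H+\delta^2\mathcal L_2H+O(\delta^4). \tag{10}$$

Apply this to $H=G(\mathbf s)\hat B(\mathbf v)$, with $G$ and $B$ tame. Lemmas 2 and 5 give

$$\langle GB\rangle=(\pi B)\langle G\rangle+O(\delta^2). \tag{11}$$

*Step 2: equilibrium across the valley.* Let $m_2(v)=\mathbb Eu^2$ for $x\sim\mathrm{Lap}(1)$. For a polynomial $G$ in $\Pi\mathbf s$,

$$\mathcal L_2G=\sum_i\big[\tfrac12m_2(v^i)\,\partial_i^2G-m_1(v^i)\,p_i\,\partial_iG\big].$$

Set $\mathcal AG=\tau\sum_i\partial_i^2G-\nabla\Psi_0\cdot\nabla G$. By (10), (11) and Lemma 5, $\langle\mathcal AG\rangle=O(\delta^2)$.

The probability measure $\mu\propto e^{-\Psi_0/\tau}$ on $\mathcal H$ has uniformly bounded moments and satisfies $\mu(\mathcal AG)=0$. Put $\mathcal D(G)=\langle G\rangle-\mu(G)$.

Taylor's theorem gives
$$\nabla\Psi_0=\nabla^2F(0)\mathbf s+K^{-1}\mathbf q(\mathbf s)+O(K^{-2}),$$
where $\mathbf q$ is quadratic in $\Pi\mathbf s$. Let $\mathcal A_0$ be $\mathcal A$ with only the linear term kept. On monomials in eigen-coordinates of $\nabla^2F(0)|_{\mathcal H}$, the operator $\mathcal A_0$ is triangular, with nonzero diagonal except on constants.

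So every polynomial $Z$ in $\Pi\mathbf s$ equals $\mathcal A_0G$ plus a constant, for some polynomial $G$. Since $\delta\le1/K$,

$$\mathcal D(Z)=K^{-1}\mathcal D(\mathbf q\cdot\nabla G)+O(K^{-2}).$$

This gives $\mathcal D(Z)=O(K^{-1})$ for every such $Z$. Applying that bound to $\mathbf q\cdot\nabla G$ improves it to $\mathcal D(Z)=O(K^{-2})$.

Up to $O(K^{-2})$, each of $p_j^3$, $p_j\partial_jp_j$ and $\partial_j^2p_j$ is a polynomial in $\Pi\mathbf s$ with bounded coefficients, and is unchanged when $\Psi_1$ is dropped. We may therefore compute their averages under $\mu$. The identity $\mu(G\,\partial_j\Psi_0)=\tau\mu(\partial_jG)$ gives, with errors $O(K^{-2})$,

$$\langle\partial_j^2p_j\rangle=\frac{\partial_j^3F(0)}K,\qquad \langle p_j\partial_jp_j\rangle=\tau\frac{\partial_j^3F(0)}K,\qquad \langle p_j^3\rangle=2\tau^2\frac{\partial_j^3F(0)}K. \tag{12}$$

*Step 3: the accumulator.* Since $u=x-\theta\chi$ and $g\mapsto\mathbb E\chi(b+g,v)$ is odd,

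$$\bar u^j=\delta p_j-\theta\Big[\delta p_j\chi_1(v^j)+\tfrac16\delta^3p_j^3\,\mathbb E\partial_x^3\chi(b,v^j)+O(\delta^5)\Big]. \tag{13}$$

Take $H=p_j(\mathbf s)A(v^j)$. Expanding $\Gamma$, with $\mathbb E$ over the $j$-th noise coordinate, gives

$$\begin{aligned}\mathcal L_2H={}&\tfrac12p_j^3\,\mathbb E\partial_x^2A^+-p_j\partial_jp_j\,\mathbb E\partial_x(uA^+)+\tfrac12\partial_j^2p_j\,\mathbb E[u^2A^+]\\&+PA(v^j)\sum_{i\ne j}\big[\tfrac12m_2(v^i)\,\partial_i^2p_j-m_1(v^i)\,p_i\,\partial_ip_j\big].\end{aligned}$$

All other terms vanish, because the noise coordinates are independent and $\mathbb Eu(b,v)=0$. The second line averages to $O(\delta^2)$ by (11), since $\pi$ is a product measure and $\pi PA=0$.

Next, (10) and Lemma 5 give

$$\langle p_j\chi_1(v^j)\rangle=(\pi\chi_1)\langle p_j\rangle+\delta^2\langle\mathcal L_2H\rangle+O(\delta^4).$$

Substitute this into the average of (13), and apply (11) and (12). The coefficient of $\delta\langle p_j\rangle$ is $1-\theta\pi\chi_1=h$. The coefficient of $-\theta\delta^3\partial_j^3F(0)/K$ is exactly (2). ☐

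### B.3 Proof of Theorem 1

Take
$$F(\mathbf s)=\frac{f(\mathbf w^\star+\sigma\mathbf s)-f^\star}{\sigma^2},\qquad \delta=\sqrt\gamma,\qquad K=1/\delta,\qquad \Psi_1=0.$$
Then (7) holds with $\mathbf w=\mathbf w^\star+\sigma\delta\mathbf s$, and $K\ge K_0$ for small $\eta$.

Lemma 5 gives the mean-square bound. With the Borel–Cantelli lemma, it also gives $\Pi\mathbf w_t/t\to0$ almost surely.

By (8) and the martingale strong law, $\mathbf s_{t_0+T}/T=-\delta\langle\bar{\mathbf u}\rangle+o(1)$ for the average (P). We have $\Pi^\perp\mathbf p=0$ and $\nabla^{[3]}F(0)=\sigma\nabla^{[3]}f(\mathbf w^\star)$. Lemma 6 therefore yields

$$\Pi^\perp\mathbf w_t/t=\kappa\theta\sigma^2\delta^6\,\Pi^\perp\nabla^{[3]}f(\mathbf w^\star)+O(\delta^7)+o(1).$$

Since $\theta\sigma^2\delta^6=\eta^3\sigma^3/(\sigma+\nu)^4$, this is the claim. ☐

### B.4 Proof of Theorem 2

Let $\mathbf a=(1,2)/\sqrt5$ and $\mathbf e=(-2,1)/\sqrt5$. For $0<\varepsilon\le\delta^2$, take

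$$F(\mathbf s)=3\log\frac{2+e^{\mathbf a\cdot\mathbf s}}3-\mathbf a\cdot\mathbf s,\qquad \Psi_1(\mathbf s)=2K^2\log\cosh\frac{\varepsilon\,\mathbf e\cdot\mathbf s}{2K^2}.$$

Then $F$ is a valley with $\mathcal H=\mathbb R\mathbf a$, and

$$\mathbf e\cdot\nabla^{[3]}F(0)=\tfrac29\,\mathbf e\cdot\mathbf a^3=\tfrac4{75}.$$

The function $\Psi_1$ meets the derivative bounds with absolute constants. It also satisfies $\|\nabla\Psi_1\|\le\varepsilon$ and $\Psi_1\ge\varepsilon\,\mathbf e\cdot\mathbf s-2K^2$.

Fix $K\ge K_0$, depending only on $\beta$, so large that the $O(K^{-2})$ term in Lemma 6 has norm at most $\kappa_0/(75K)$. For every $\delta\le1/K$, Lemmas 1 and 6 give

$$-\mathbf e\cdot\langle\bar{\mathbf u}\rangle\ge\frac{\kappa_0\theta\delta^3}{25K}-h\delta\varepsilon.$$

Choose $\varepsilon=c_1\theta\delta^2$ with $c_1=c_1(\beta)$ small, so that the right side is at least $c\theta\delta^3$.

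The average (P) now gives $\liminf_t\mathbf e\cdot\mathbf s_t/t\ge c\theta\delta^4$ almost surely. The average (E) gives $\mathbb E[\mathbf e\cdot\mathbf s_t]\ge c\theta\delta^4t-C$ for $t\ge t_0+\delta^{-4}$. Since $\Psi\ge\Psi_1$, we obtain respectively

$$\liminf_t\Psi(\mathbf s_t)/t\ge c\theta^2\delta^6,\qquad \mathbb E\Psi(\mathbf s_t)\ge c\theta^2\delta^6t-C.$$

The second bound extends to all $t\ge0$ after enlarging $C$, because $\Psi\ge0$.

Define $f$ by (7). It is strictly convex and coercive, with $\|\nabla f\|_1\le C\sigma\delta$ and $\|\nabla^2f\|\le C\delta^2/\gamma$. Taking $\delta^2=c_2\zeta$ with $c_2=c_2(\beta)$ small meets the constraints involving $L$, $G_1$ and $K$. This gives both stated bounds.

It remains to identify $f$ as a logistic loss. Write $l(m)=\log(1+e^m)$. Up to an additive constant,

$$\Psi/K^2=2l(m)+l(-m)+l(m')+l(-m'),\qquad m=\frac{\mathbf a\cdot\mathbf s}K-\log2,\quad m'=\frac{\varepsilon\,\mathbf e\cdot\mathbf s}{K^2}.$$

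Choose $\mathbf w^\star\in\mathbb R\mathbf a$ to absorb the shift $\log2$, so that $m$ and $m'$ are linear in $\mathbf w$. Choose $f^\star$ to absorb the additive constant. ☐

## C ANALYSIS OF THE SAFE HORIZON

### C.1 Proof of Theorem 3

We return to the units of Algorithm 1. Put

$$\boldsymbol\rho_t=\nu+\sqrt{\mathbf v_{t+1}},\qquad B=\sum_{t<T}\|\mathbf b_t\|^2,\qquad Q=\sum_{t<T}\|\tilde{\mathbf g}_t^2/\boldsymbol\rho_t\|_1.$$

We start from a descent inequality of the kind used in [1, 19]. Smoothness and $L\eta\le\nu/2$ give

$$f(\mathbf w_{t+1})-f(\mathbf w_t)\le\eta\sum_j\frac{b_t^j\tilde g_t^j-\frac34(\tilde g_t^j)^2}{\rho_t^j}\le\eta\sum_j\frac{(b_t^j)^2-\frac12(\tilde g_t^j)^2}{\rho_t^j}.$$

Hence $Q\le2\Delta/\eta+2B/\nu$. For $t\ge i$ we have $\boldsymbol\rho_t\ge\beta^{(t-i)/2}\boldsymbol\rho_i$, so

$$\sum_{t<T}\|\mathbf v_{t+1}/\boldsymbol\rho_t\|_1\le\frac{1-\beta}{1-\sqrt\beta}\,Q\le2Q.$$

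Write the update as a gradient step plus an error:
$$\mathbf w_{t+1}=\mathbf w_t-\gamma_0\tilde{\mathbf g}_t+\mathbf r_t,\qquad \mathbf r_t=\gamma_0\tilde{\mathbf g}_t\sqrt{\mathbf v_{t+1}}/\boldsymbol\rho_t.$$
By the Cauchy–Schwarz inequality,

$$\Xi:=\sum_{t<T}\|\mathbf r_t\|\le\sqrt2\,\gamma_0Q\le3(\Delta+\gamma_0B)/\nu.$$

Since $\mathbb EB^2\le24(dT\sigma^2)^2$, it follows that

$$\mathbb E\Xi^2\le C(\Delta^2+\gamma_0^2d^2\sigma^4T^2)/\nu^2. \tag{14}$$

Let $D_t=\|\mathbf w_t-\mathbf w^\star\|$, $D_*=\max_{t\le T}D_t$ and $\mathbf y_t=\mathbf w_t-\gamma_0\nabla f(\mathbf w_t)-\mathbf w^\star$. Convexity, smoothness and $\gamma_0\le1/L$ give
$$\|\mathbf y_t\|^2\le D_t^2-2\gamma_0(f(\mathbf w_t)-f^\star).$$
Also, $D_{t+1}^2\le\|\mathbf y_t-\gamma_0\mathbf b_t\|^2+2\|\mathbf r_t\|D_{t+1}$. With the martingale $M_t=\sum_{i<t}\mathbf b_i\cdot\mathbf y_i$, we get for $t\le T$

$$D_t^2+2\gamma_0\sum_{i<t}(f(\mathbf w_i)-f^\star)\le D_0^2+\gamma_0^2B-2\gamma_0M_t+2\Xi D_*. \tag{15}$$

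The steps are bounded, so $\mathbb ED_*^2<\infty$. Doob's inequality gives $\mathbb E\max_{t\le T}|M_t|\le2(2\sigma^2T\,\mathbb ED_*^2)^{1/2}$. Maximize (15) over $t$, take expectations, and use Young's inequality to obtain

$$\mathbb ED_*^2\le C\big(D_0^2+d\gamma_0^2\sigma^2T+\mathbb E\Xi^2\big).$$

Finally, take expectations in (15) at $t=T$, use $2\Xi D_*\le\Xi^2+D_*^2$ and (14), and divide by $2\gamma_0T$. ☐

### C.2 Proof of Corollary 1

The upper bound is Theorem 3 with $D_0=\Delta=0$.

For the lower bound, the assumptions give $L\gamma\in[\frac14,\frac12]$, $\zeta\ge\frac14$ and $\theta\ge\sigma/(2\nu)$. Applying Theorem 2 in the first two coordinates gives

$$\mathcal E_T\ge\frac{\sigma^2}L\Big(\frac{c\,\sigma^2T}{\nu^2}-C\Big).$$

It remains to show $\mathcal E_T\ge c\sigma^2/L$, since a convex combination of these two bounds proves the claim.

Take $f(\mathbf w)=(\sigma^2/L)\log\cosh(Lw^1/\sigma)$. It is convex and $L$-smooth, with $\|\nabla f\|_1\le\sigma\le G_1$. Then $\mathbb Ev_t^1\le3\sigma^2$. So with probability bounded below by an absolute constant, both $v_t^1\le6\sigma^2$ and $2\sigma\le|b_t^1|\le3\sigma$ hold.

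On this event, $|w_{t+1}^1-w_t^1|\ge\sigma/(10L)$, and hence $f(\mathbf w_t)+f(\mathbf w_{t+1})\ge c\sigma^2/L$. Averaging over $t\le T-2$ completes the proof. ☐
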